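# A deep student machine at finite connectivity: exact solution and the decay of learning with depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** What the hidden layers of a deep neural network (DNN) learn is hard to determine, even in idealized models. Yoshino analyzed a teacher-student network of width $N$ and depth $L$, made of perceptrons with $c$ inputs, by the replica method in the dense limit $N\gg c\gg1$. We solve this model rigorously, as $N\to\infty$, at every finite connectivity $c$ and every finite number $M$ of examples. We obtain Gardner's volume and, away from phase transitions, the generalization error. We then determine how learning decays with depth. For an explicit $\gamma\le1/c$ that does not depend on $M$, the squared overlap in layer $l$ is of order exactly $\gamma^{\min(l,L-l)}$, and the student beats random guessing by an amount of order exactly $\gamma^L$. For $c\ge3$ the largest depth at which the student predicts well is of order $\ln M$. The estimate of the error from a ratio of Gardner volumes stays better than chance as $L\to\infty$, but the true error does not.

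## I. Introduction

A DNN can have far more parameters than data and still predict well. A theory of this should say how much each hidden layer learns and how the test error depends on the depth. Statistical mechanics asks these questions in the teacher-student setting, where one studies all machines that reproduce the examples given by a random teacher [1].

Rigorous solutions exist for one layer [2] and for several layers with known weights [3]. When all weights are unknown, there are replica and message-passing predictions [4,5]. Yoshino [6,7] considered layers of $N$ sign perceptrons, each reading $c$ neurons of the preceding layer. His solution in the dense limit has crystalline regions at the two boundaries, a liquid between them, and a learning curve that becomes independent of the depth. His simulations, at $c=5$ and $10$, show a remnant overlap in the center, which he attributes to finite $c$ and finite $N$.

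Here we remove the limit $c\to\infty$ and the replica assumption. The order parameters then become probability distributions. For sparse models with independent hidden variables, Coja-Oghlan, Krzakala, Perkins and Zdeborová [8] proved the cavity formula under a convexity hypothesis. Without convexity, Dominguez and Mourrat [9] showed for the two-community block model that the limit, if it exists, is the value at some fixed point. They also showed that the unrestricted variational formula fails in a bipartite variant. Adjacent layers of a DNN have this bipartite structure. In addition, the hidden variables are dependent and the constraints are hard.

Several of our tools are borrowed. We use pinning [10] to obtain a decoupling of the kind proved in [11], and the Aizenman–Sims–Starr scheme [12] for the upper bound. The lower bound is an adaptive interpolation [13] in which the ordering of channels replaces convexity. This ordering is combined with the Bethe functional in coding theory [14] and, for ordered fixed points, in [15]. The analysis of depth uses a Kesten–Stigum linearization, as in [16], and the annealed recursion for damage spreading [17].

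Section II summarizes the results and Sec. III defines the model. Section IV states the solution and its consequences, and Sec. V concludes. The proofs are in Appendices A and B.

## II. Summary of results

On the solution of the model we find the following.

- For all finite $c$, $M$ and $L$, the entropy of the student machines converges. Its limit is given by the maximum of a Bethe functional over its saddle points (Theorem 1).
- One maximizer gives the generalization error and the overlap profile, for all but countably many relative widths of the output layer. No symmetry breaking field is needed (Theorem 2).

On the role of depth we find the following, with no exceptional parameters.

- The center of a deep network is liquid, up to a remnant overlap that decays at exactly the rate $\gamma$ per layer (Theorem 3).
- The advantage over random guessing is of order $\gamma^L$. For $c\geq3$, generalization is lost at a depth of order $\ln M$ (Theorem 4a,b).
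- The volume ratio used in [7] gives a learning curve with a nontrivial limit as $L\to\infty$. It therefore does not measure the error of an output neuron (Theorem 4c).

## III. Model

### A. Multi-layer perceptron network

Layer $l=0,\dots,L$ has $N_l$ neurons, where $N_l/N\to\beta_l>0$. The rectangular network of [7] has $N_l=N$. We fix $c\ge2$, $M\ge2$ and $L$, and let $N\to\infty$.

Each neuron in a layer $l\ge1$ chooses an ordered list of $c$ distinct *parents* uniformly in layer $l-1$. It computes the *gate*
$$f(x)={\rm sgn}\Big(\sum_{k=1}^cJ^kx_k\Big),$$
with $J$ uniform on the sphere. All choices are independent. The number of children of a neuron in layer $l$ is asymptotically Poisson with mean $d_l=c\beta_{l+1}/\beta_l$, and we put $d_L=0$.

Let $\hat f(A)$ be the Fourier coefficients of the gate, so that $\hat f(1)=2^{-c}\sum_xx_1f(x)$. Define
$$\lambda=\mathbb E\,\hat f(1)^2,\qquad\gamma=c\lambda^2 .$$
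Parseval's identity gives $\lambda\le1/c$, so $0<\gamma\le1/c$.

### B. Teacher-student setting and Gardner's volume

The teacher receives $M$ independent uniform inputs. The *state* $S_i\in\Omega=\{\pm1\}^M$ lists the values of neuron $i$ on them, and $S^{(l)}$ collects the states of layer $l$. The data $D$ consist of the graph $G$, $S^{(0)}$ and $S^{(L)}$.

Gardner's volume $V=V_M$ is the fraction of weights that reproduce $S^{(L)}$. Thus $\mathbb E\ln V=-H(S^{(L)}|S^{(0)},G)$. A student drawn from this volume is a sample from the posterior.

Let $\bar y$ be the posterior mean of one output on a new uniform input. The error probabilities of this student and of the optimal predictor are
$$\epsilon=\tfrac12(1-\mathbb E\bar y^2),\qquad\epsilon_B=\tfrac12(1-\mathbb E|\bar y|).$$
In [7] the first is evaluated through $\epsilon_V=1-(V_{M+1}/V_M)^{1/N}$.

For a neuron $j$ in layer $l$, with teacher and student states $S_j$ and $S'_j$, the on-site squared overlap is
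$$q_2(l)=\mathbb E\Big(\frac1M\sum_\mu S_j^\mu S_j'^\mu\Big)^2-\frac1M=\Big(1-\frac1M\Big)\mathbb E\big(\mathbb E[S_j^1S_j^2|D]^2\big).$$

### C. Symmetries

Write $\mathsf E$ for the uniform average over states and $\|\cdot\|$ for the associated $L^2$ norm. Integrating out a gate leaves the factor
$$w(s_0,\dots,s_c)=|\Omega|\;\mathbb P\big[f(s_1^\mu,\dots,s_c^\mu)=s_0^\mu\text{ for all }\mu\big].$$
It is symmetric in $s_1,\dots,s_c$, and its average over $s_0$ is $1$. Since gates are odd, its average over $s_1,\dots,s_c$ is also $1$.

The transfer operator of one edge is $(Kh)(s_0)=\mathsf E_{s_1,\dots,s_c}[w\,h(s_1)]$. On the characters $s^A=\prod_{\mu\in A}s^\mu$ it acts by
$$Ks^A=\mathbb E[\hat f(1)^{|A|}]\,s^A.\tag{1}$$
Hence $K$ is symmetric, has norm $\lambda$ on functions of mean zero, and is injective on even functions.

Negating the incoming and outgoing weights of a hidden neuron negates its state and changes no other state. By this gauge symmetry, the posterior of a hidden state is even.

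## IV. Cavity theory

### A. Formalism

#### 1. Order parameters

Let $\Delta=\{h\ge0:\mathsf Eh=1\}$ be the set of densities on $\Omega$. A *channel* is a probability measure $\pi$ on $\Delta$ with mean $1$. Observing the state $s$ through $\pi$ means drawing $h$ from $h(s)\pi(dh)$. Every observation of a uniform state defines a channel, namely the law of the posterior density. Channels form a weakly compact convex set.

We write $\bot$ for the channel that reveals nothing and $\top$ for the one that reveals the state. The channel $\pi*\pi'$ combines two conditionally independent observations.

Draw $(s_0,\dots,s_c)$ with density $w$, and observe each $s_j$ with $j\ne k$ through a channel $\pi_j$. Call the resulting channel for $s_k$ $T_k$. We abbreviate $T_0(p)=T_0(p,\dots,p)$ and $T_1(b,p)=T_1(b,p,\dots,p)$, where $b$ acts on $s_0$.

The order parameter is a list of channels $x=(p_l,m_l)_{0\le l<L}$. Here $p_l$ describes the posterior of a neuron and $m_l$ the message from one child. Let $n_l$ be Poisson with mean $d_l$. Put $\sigma_L=\top$, $\sigma_l=\bot$ for $l<L$, and
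$$a_0=\top,\qquad a_l=T_0(p_{l-1}),\qquad b_l=\sigma_l*\mathbb E\,m_l^{*n_l}.$$
The saddle point equations are
$$p_l=a_l*b_l,\qquad m_l=T_1(b_{l+1},p_l).\tag{2}$$

#### 2. Free energy

With $\Lambda(z)=z\ln z$, define
$$\Psi(\pi_1,\dots,\pi_n)=\int\Lambda\Big(\mathsf E\prod_kh_k\Big)\prod_k\pi_k(dh_k),\qquad\langle\pi,\nu\rangle=\Psi(\pi,\nu).$$
The Bethe functional is
$$\mathcal B(x)=\sum_{l=0}^L\beta_l\phi_l,\qquad\phi_l=\mathbb E\,\Psi(a_l,\sigma_l,\underbrace{m_l,\dots,m_l}_{n_l})-d_l\langle m_l,p_l\rangle.\tag{3}$$
A *maximizer* is a solution of (2) with the largest value of $\mathcal B$.

**Theorem 1.** *For all $c,M,L$ and $\beta$,*
$$\frac1N\ln V\longrightarrow\mathcal S=\max_{x\text{ solves }(2)}\mathcal B(x)-\beta_LM\ln2\qquad\text{in }L^2 .$$

#### 3. Generalization error

Append a test bit $y$ to each state, and mark objects on $\Omega\times\{\pm1\}$ by a tilde. Given a solution of (2), define
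$$\tilde p_0=\top,\qquad\tilde p_l=\tilde T_0(\tilde p_{l-1})*b_l,\tag{4}$$
where $b_l$ sees only the training bits.

**Theorem 2.** *Suppose that $\mathcal S$ is differentiable in $\beta_L$ at the given widths. This holds whenever the maximizer is unique, and for all but countably many $\beta_L$ when the other widths are fixed. Then exactly one maximizer has the largest value of $\langle\nu,p_l\rangle$ for all $l$ and all channels $\nu$ simultaneously. At this maximizer,*
$$\epsilon\to\frac12-\frac12\int\mathsf E[yh]^2d\tilde p_L,\qquad\epsilon_B\to\frac12-\frac12\int|\mathsf E[yh]|\,d\tilde p_L,$$
$$q_2(l)\to\Big(1-\frac1M\Big)\int\mathsf E[s^1s^2h]^2dp_l\qquad(l<L).$$

Additional outputs can only reduce the errors. At an exceptional $\beta_L$, their limit points therefore lie between the one-sided limits of these formulas.

### B. Analysis

We now take the rectangular network. The inequalities below hold for every limit point as $N\to\infty$.

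#### 1. Order parameters

**Theorem 3.** *There is $C=C(c,M)$ such that, for all $L$ and $0<l<L$,*
$$\tfrac14\,\gamma^{\min(l,L-l)}\le q_2(l)\le C\,\gamma^{\min(l,L-l)}.$$

Learning is thus spatially heterogeneous at every connectivity. The remnant overlap has penetration depth $1/\ln(1/\gamma)\le1/\ln c$. More data can change the prefactor, but not this length.

#### 2. Generalization errors

**Theorem 4.**

*(a) There is $C=C(c,M)$ such that, for all $L$,*
$$\gamma^L\le1-2\epsilon\le C\gamma^L.$$

*(b) For $c\ge3$ there is $C'=C'(c)$ such that, for all $M$ and $L$,*
$$\epsilon\le\frac{2^cc^L}M,\qquad1-2\epsilon\le M^{C'}e^{-L/C'}.$$

*(c) The limit of $\epsilon_V$ as $N\to\infty$ converges as $L\to\infty$. For every $L$ it is at most $1-\frac12e^{\lambda^4/8}<\frac12$.*

Since $(1-2\epsilon_B)^2\le1-2\epsilon$, no predictor beats chance in the deep limit. This is consistent with (c), because $V_{M+1}/V_M$ is the probability of a whole output vector. Outputs with a common parent are correlated, so the vector is partly predictable even when no single bit is.

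## V. Conclusions

The deep student machine is exactly solvable at finite connectivity. The solution confirms the liquid center predicted in [7], and the saturation with depth of the volume ratio. The test error behaves differently: it approaches $1/2$ at the rate $\gamma^L$.

Some questions remain open. We have not taken $c\to\infty$ in (3), and our constants depend on $c$. We have not decided whether $\beta_L=1$ is ever exceptional in Theorem 2. Theorem 4(b) gives the order of the critical depth, but not its constant.

## Appendix A: Details of the cavity theory

In this appendix $C$ depends only on $c,M,L$ and $\beta$.

### 1. Ordering of channels

Write $\pi\preceq\pi'$ if an observation through $\pi$ can be simulated from one through $\pi'$ [18]. Mixtures, $*$ and $T_k$ preserve this order and are weakly continuous. Integrals of convex functions increase along it. Put
$$\Phi(\pi_0,\dots,\pi_c)=\int\Lambda\Big(\mathsf E\Big[w\prod_kh_k(s_k)\Big]\Big)\prod_k\pi_k(dh_k).$$
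The identity $\Lambda(zz')=z\Lambda(z')+z'\Lambda(z)$ gives the chain rules
$$\begin{aligned}\Psi(\pi_1,\dots,\pi_n,\nu)&=\Psi(\pi_1,\dots,\pi_n)+\langle\pi_1*\dots*\pi_n,\nu\rangle,\\ \Phi&=\Phi|_{\pi_k=\bot}+\langle\pi_k,T_k\rangle.\end{aligned}\tag{A1}$$
In particular $\Phi(b,p,\dots,p)=\langle b,T_0(p)\rangle$. We extend these functionals multilinearly to differences of channels.

**Lemma 1.**

*(a) If $\pi\preceq\pi'$ and $\nu\preceq\nu'$, then $\langle\pi'-\pi,\nu'-\nu\rangle\ge0$.*

*(b) If the channels $\pi_k^\tau$ all increase with a real random variable $\tau$, then $\mathbb E\Phi(\pi_0^\tau,\dots,\pi_c^\tau)\ge\Phi(\mathbb E\pi_0^\tau,\dots,\mathbb E\pi_c^\tau)$.*

*(c) The constants and the functions $\varphi_\nu(h)=\int\Lambda(\mathsf E[hh'])\nu(dh')$ span a dense subspace of $C(\Delta)$.*

*Proof.* (a) The number $\langle\pi,\nu\rangle$ is the mutual information of two conditionally independent observations $O_\pi,O_\nu$ of a uniform state. Simulate $O_\pi$ from $O_{\pi'}$. Then $\langle\pi'-\pi,\nu\rangle=I(O_{\pi'};O_\nu|O_\pi)$, which increases with $\nu$.

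(b) Replace the arguments by their means one at a time. Let $\tau'$ be an independent copy of $\tau$. By (A1), each replacement lowers the expectation by $\frac12\mathbb E\langle\pi_k^\tau-\pi_k^{\tau'},T_k^\tau-T_k^{\tau'}\rangle$, which is nonnegative by (a).

(c) For $\mathsf Eu=0$ and small $t$, let $\nu$ have atoms $1+2tu$ and $1-tu$ with weights $1/3$ and $2/3$. For every $k\ge2$, the coefficient of $t^k$ in $\varphi_\nu(h)$ is a nonzero multiple of $\mathsf E[uh]^k$. By Stone–Weierstrass, these powers and the constants also approximate $\mathsf E[uh]$. Powers of linear forms span all polynomials. ∎

By (c), the numbers $\langle\nu,\pi\rangle$ determine $\pi$. By compactness, monotone sequences of channels converge.

### 2. Enriched networks

Let $\theta=(t_l,\rho_l,\sigma_l)_{l\le L}$, where $t_l\in[0,1]$, $t_0=0$, and $\rho_l,\sigma_l$ are channels. A neuron in layer $l$ is *wired* as before with probability $t_l$. Otherwise it is *cut*: it draws a prior density from $\rho_l$, and then its state from that prior. Its state is observed through $\sigma_l$, with outcome $h_i$.

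The student knows the observations and $\mathcal G$, which consists of the graph and the priors. Put
$$Z=\int\prod_ih_i(s_i)\,\mathbb P(ds|\mathcal G),\qquad F(\theta)=\mathbb E\ln Z .$$
Given $\mathcal G$, $Z$ is the density of the observations relative to the product of their channels. We also allow the parameters to vary from neuron to neuron.

Call $\theta$ *fully wired* if $\rho_0=\top$ and $t_l=1$ for $l\ge1$. The original model is fully wired and has $Z=|\Omega|^{N_L}V$.

Define $\mathcal B_\theta$ by (3), now with $a_l=t_lT_0(p_{l-1})+(1-t_l)\rho_l$. Let $\mathcal T$ map $x$ to
$$p_l'=a_l*b_l,\qquad m_l'=t_{l+1}T_1(b_{l+1},p_l)+(1-t_{l+1})\bot .$$
This map is continuous and increasing. Let $g(\theta)$ be the maximum of $\mathcal B_\theta$ over its fixed points. Since $0\le\Psi(\pi_1,\dots,\pi_n)\le n\ln|\Omega|$, the functional is continuous and $|\mathcal B_\theta|\le C$.

**Lemma 2.** *If $\mathcal Tx\succeq x$ or $\mathcal Tx\preceq x$, there is a fixed point at which $\mathcal B_\theta$ is at least $\mathcal B_\theta(x)$.*

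*Proof.* By (A1) and the identity $\mathbb E[n_l\psi(n_l-1)]=d_l\mathbb E\psi(n_l)$, the derivative of $\mathcal B_\theta$ along a segment is
$$\sum_{l<L}c\beta_{l+1}\big(\langle p_l'-p_l,\dot m_l\rangle+\langle m_l'-m_l,\dot p_l\rangle\big).$$
Suppose $\mathcal Tx\succeq x$. Every point $x'$ of the segment from $x$ to $\mathcal Tx$ satisfies $x'\preceq\mathcal Tx\preceq\mathcal Tx'$. By Lemma 1(a) the derivative is nonnegative there. So the iterates $\mathcal T^nx$ increase to a fixed point, and $\mathcal B_\theta$ increases along them. In the other case both differences in each pairing change sign. ∎

Starting from $\bot$ shows that fixed points exist. Let $x$ be a maximizer at $\theta$. We use two ways of changing $\theta$ to $\theta'$.

*Observing.* Replace $\sigma_l$ by $(1-\delta)\sigma_l+\delta\,\sigma_l*\nu$, where $l<L$. The new map satisfies $\mathcal Tx\succeq x$. Lemma 2 and (A1) give
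$$g(\theta')-g(\theta)\ge\delta\beta_l\langle\nu,p_l-\sigma_l\rangle.\tag{A2}$$

*Cutting.* Replace $t_l$ by $t_l-\delta$, and add $\delta\,T_0(p_{l-1})$ to the measure $(1-t_l)\rho_l$. This leaves $a_l$ and $\mathcal B(x)$ unchanged, and the new map satisfies $\mathcal Tx\preceq x$. Hence
$$g(\theta')\ge g(\theta).\tag{A3}$$

### 3. Locality and decoupling

Let $U$ consist of a neuron $i$ and its descendants. All moments of $|U|$ are bounded, by comparison with a branching process of depth $L$.

Write $Z=Z^{\setminus U}R$, where $Z^{\setminus U}$ omits the observations in $U$. This factor involves only neurons outside $U$. The factor $R$ is the conditional density of the observations in $U$. Given $\mathcal G$, we have $R\le|\Omega|^{|U|}$ and $\mathbb P(R\le e^{-z})\le e^{-z}$. Therefore $\mathbb E\ln^2R\le C$.

Resampling all the randomness of $i$, or changing its parameters, leaves $U$ and $Z^{\setminus U}$ unchanged. So does deleting $i$ and redrawing the parents of its children. With the Efron–Stein inequality for the variance, we obtain
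$$0\le F\le CN,\qquad{\rm Var}\ln Z\le CN,\qquad|\text{change of }F\text{ per altered or deleted neuron}|\le C.\tag{A4}$$

Given the graph, each state is uniform, since the law of the states is invariant under negating one pattern everywhere. Two neurons of a layer have disjoint ancestors with probability $1-O(1/N)$. So the empirical law of the states in each layer tends to the uniform law.

Now let each neuron receive *pins* at the times of a Poisson process of rate one. At level $\tau$, the data $D_\tau$ also contain the states of the neurons pinned so far. This replaces $\sigma_l$ by $e^{-\tau}\sigma_l+(1-e^{-\tau})\top$ and defines $\theta^\tau$. By (A4), $F(\theta^\tau)$ is $CN$-Lipschitz in $\tau$.

Let $h_j^\tau$ be the posterior density of $S_j$. Let $\hat p_l^\tau$ be the empirical law of these densities in layer $l$, and let $p_l^\tau$ be its mean.

**Lemma 3.** *Let $\tau$ be uniform on $[0,N^{-1/8}]$, and fix $k$ and $\varphi\in C(\Delta)$. The following quantities tend to zero in expectation, uniformly over all enriched networks.*

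*(a) The total variation distance between the posterior of $(S_i,S_{j_1},\dots,S_{j_k})$ and the product of its marginals. Here $i$ is any given neuron and the $j_r$ are uniform in prescribed layers.*

*(b) $|\int\varphi\,d(\hat p_l^\tau-p_l^\tau)|$.*

*(c) The absolute change of $\int\varphi\,dp_l^\tau$ when a bounded number of neurons are altered, added or deleted.*

*Proof.* Put $\delta=N^{-1/4}$ and $e_i(\tau)=H(S_i|D_\tau)-H(S_i|D_{\tau+\delta})$. By telescoping, the average of $e_i$ over $\tau$ is at most $N^{-1/8}\ln|\Omega|$.

(a) The pins arriving in $(\tau,\tau+\delta]$ fall on independent uniform neurons. With high probability at least $k$ fall in each layer. Thus $I(S_i;S_{j_1},\dots,S_{j_k}|D_\tau)\le e_i(\tau)+o(1)$. Apply this also with $j_1,j_2,\dots$ in place of $i$, add the bounds, and use Pinsker's inequality.

(b), (c) By Lemma 1(c) we may take $\varphi=\varphi_\nu$. Pass each pin arriving in layer $l$ during $(\tau,\tau+\delta]$ through $\nu$, and call the outcomes probes. Let $Z'$ include their likelihoods, and put $X=\ln(Z'/Z)$.

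The proof of (A4) applies to $Z'$, with $|U|$ increased by the number of probes in $U$. So at fixed $\tau$ we have ${\rm Var}X\le CN$, and the modifications in (c) change $\mathbb EX$ by $O(1)$. Adding the probes in order of arrival gives
$$\mathbb E[X|D_\tau]=\int_0^\delta\sum_{j\in\text{layer }l}\mathbb E[\varphi_\nu(h_j^{\tau,r})|D_\tau]\,dr,$$
where $h_j^{\tau,r}$ also uses the probes up to time $\tau+r$.

The expected relative entropy of $h_j^{\tau,r}$ with respect to $h_j^\tau$ is at most $e_j(\tau)$. Hence $\mathbb E[X|D_\tau]/(\delta N_l)-\int\varphi_\nu d\hat p_l^\tau\to0$ in $L^1$. Both claims follow because $\delta N\gg\sqrt N$. ∎

### 4. Lower bound

Put $\bar F(\theta)=N^{-1}\mathbb E_\tau F(\theta^\tau)$ and $\bar p_l=\mathbb E_\tau p_l^\tau$. The function $F$ is affine in the law of each neuron. Along either move, the derivative of $\bar F$ in $\delta$ is therefore computed by changing one neuron. The second derivative is bounded by some $C_N$, uniformly in $\theta$.

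For observing, the derivative at $\delta=0$ is
$$\frac{N_l}N\,\mathbb E_\tau\langle\nu,p_l^\tau-\sigma_l^\tau\rangle=\beta_l\langle\nu,\bar p_l-\sigma_l\rangle+o(1).\tag{A5}$$

For cutting, fix $i$ in layer $l$. Let $\mathbb E^\circ$ refer to the network in which $i$ is cut and has the uniform prior. Let $b^\tau$ be the law of the posterior of $S_i$ there, and put $\bar b=\mathbb E_\tau b^\tau$.

Giving $i$ a prior drawn from a channel $\nu$ raises $F$ by $\langle\nu,b^\tau\rangle$. Wiring $i$ to random parents $j_1,\dots,j_c$ multiplies the joint law by $w=w(S_i,S_{j_1},\dots,S_{j_c})$. It therefore raises $F$ by
$$\mathbb E^\circ\Lambda\big(\mathbb E^\circ[w|D_\tau,j_1,\dots,j_c]\big)+\mathbb E^\circ[(w-1)\ln Z].$$

In the second term, write $Z=Z^{\setminus U}R$. The factor $Z^{\setminus U}$ contributes zero, because $S_i$ is uniform and independent of the graph and of everything outside $U$. The factor $R$ contributes $o(1)$, because $\mathbb E^\circ\ln^2R\le C$ and the average of $w$ over the parents tends to $1$ in $L^2$.

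By Lemma 3, the first term is $\Phi(b^\tau,p_{l-1}^\tau,\dots,p_{l-1}^\tau)+o(1)$ on average over $\tau$. Both channels increase with $\tau$. By Lemma 1(b), the derivative for the cutting move is thus at most
$$\beta_l\big[\Phi(\bar b,p_{l-1},\dots,p_{l-1})-\Phi(\bar b,\bar p_{l-1},\dots,\bar p_{l-1})\big]+o(1)=c\beta_l\langle v,p_{l-1}-\bar p_{l-1}\rangle+o(1).\tag{A6}$$
Here $v$ is the average of the $c$ channels $T_k$ that arise from (A1) when the arguments are exchanged one at a time. All errors are uniform in $\theta$, $x$ and $\nu$.

Fix $\eta>0$. Take $N$ large, and then $1/\delta$ a sufficiently large integer. Start from a fully wired $\theta$. As long as some $t_l$ is positive, choose such an $l$ and a maximizer, form $v$, and move as follows.

- If $\langle v,p_{l-1}-\bar p_{l-1}\rangle\le\eta$, cut in layer $l$. By (A3) and (A6), $g-\bar F$ decreases by at most $2c\beta_l\eta\delta$.
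- Otherwise, observe layer $l-1$ through $v$. By (A2) and (A5), $g-\bar F$ increases by at least $\beta_{l-1}\eta\delta/2$.

There are at most $L/\delta$ moves of the first kind. Since $g-\bar F$ is bounded, there are finitely many of the second kind. So the procedure ends with all $t_l=0$.

At that point the neurons are independent. Then $g=\sum_l\beta_l\langle\rho_l,\sigma_l\rangle$, and $\bar F$ has the same value up to $o(1)$. At the start we must have had $g-\bar F\le C\eta+o(1)$. This proves
$$\liminf F(\theta)/N\ge g(\theta).\tag{A7}$$

### 5. Cavity computation and upper bound

Let $\theta$ be fully wired, with pins at a level $\tau_N\to0$, possibly zero. Say that the networks *decouple with profile $p$* if the following holds. For any fixed number of uniformly chosen neurons in prescribed layers below $L$, the joint posterior converges in law to a product of independent densities with laws $p_l$.

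By Lemma 3, Markov's inequality and a diagonal argument, a fraction $1-o(1)$ of the levels in $[0,N^{-1/8}]$ are *good* in the following sense. Along any sequence of good levels there is a subsequence on which the networks of widths $(N_l+k_l)$ decouple, with one common profile, for every fixed integer vector $k$.

**Lemma 4.** *Suppose that all these shifted networks decouple with profile $p$. Define $m_l=T_1(b_{l+1},p_l)$ downwards from $b_L=\sigma_L$. Then:*

*(a) $x=(p,m)$ solves (2).*

*(b) In each shifted network, the increment of $F$ due to one neuron in layer $l$ tends to $\phi_l(x)$.*

*(c) Given also a test input, the posterior of the extended state of a neuron in layer $l$ converges in law to $\tilde p_l$.*

*Proof.* Let $U$ consist of a neuron $i$ in layer $l$ and its descendants. Given $U$, the remaining neurons form a network with smaller widths.

With high probability $U$ is an unpinned tree, and its offspring numbers tend to independent Poisson variables with means $d_l,d_{l+1},\dots$. Its other parents are uniform in the remaining network. By decoupling, they act in the limit as independent neurons with priors drawn from $p$.

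The law of the posterior in $U$ and $\mathbb E\ln R$ depend continuously on the joint posterior of these parents. So both converge to their values in this tree model. The sum-product rule on the tree gives $p_l=a_l*b_l$, which proves (a).

Let $r_l$ be the tree value of $\mathbb E\ln R$. Then $r_l=\mathbb E_0\Lambda(R)$, where under $\mathbb P_0$ the priors and observations are drawn independently from their channels. Each child of the root contributes to $R$ a factor $z\,h(s)$, where $s$ is the state of the root and $h\in\Delta$. Under $z\,\mathbb P_0$, the law of $h$ is $m_l$. Expanding $\Lambda$ of a product gives
$$r_l=\mathbb E\Psi(a_l,\sigma_l,m_l,\dots,m_l)+d_l\,\mathbb E_0\Lambda(z).$$
An unobserved root with one child and a prior drawn from $p_l$ gives the tree that defines $r_{l+1}$. Hence $r_{l+1}=\mathbb E_0\Lambda(z)+\langle m_l,p_l\rangle$. Therefore $r_l=\phi_l+d_lr_{l+1}$ and $r_L=\phi_L$.

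We prove (b) by downward induction on $l$. Removing all of $U$ lowers $F$ by $r_l+o(1)$ on average. By induction, the neurons of $U$ above layer $l$ account for $\sum_{k>l}d_l\cdots d_{k-1}\phi_k=d_lr_{l+1}$ of this. Here (A4) and the moment bounds on $|U|$ give uniform integrability. The remainder $\phi_l$ is the increment due to $i$.

For (c), take instead for $U$ the neuron, its ancestors, and all their descendants. This is again a tree with high probability. The test bit depends only on the gates and test inputs among the ancestors. Each ancestor has a Poisson number of further children, which supply the channel $b$ of its layer. The sum-product rule gives (4). ∎

For the upper bound, (A4) allows us to take $N_l=\lfloor\beta_lN\rfloor$. Fix an integer $k$. Then $\limsup F/N$ is at most $k^{-1}$ times the upper limit of the increment of $\mathbb E_\tau F(\theta^\tau)$ from $N$ to $N+k$. The change in the range of $\tau$ contributes only $O(N^{-1/8})$ to this increment.

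The increment is bounded at each level, so we can choose good levels at which it is at least its average minus $o(1)$. Along a subsequence, Lemma 4 bounds it by $k\mathcal B_\theta(x)+C\le kg(\theta)+C$. Letting $k\to\infty$ and using (A7), we obtain
$$F(\theta)/N\to g(\theta)\qquad\text{for every fully wired }\theta.\tag{A8}$$
Together with the variance bound (A4), this proves Theorem 1. ∎

### 6. Removing the pins: proof of Theorem 2

The conditional entropy of $k$ exchangeable outputs is concave in $k$. So $\mathcal S$ is convex in $\beta_L$, and it is differentiable outside a countable set.

Changing $\beta_L$ to $\beta_L'$ changes $\mathcal T$ monotonically, through $d_{L-1}$. Let $x$ and $x'$ be maximizers at the two values. Lemma 2 gives
$$\mathcal B_{\beta'}(x)-\mathcal B_\beta(x)\le g(\beta')-g(\beta)\le\mathcal B_{\beta'}(x')-\mathcal B_\beta(x').$$
If $x$ is unique, then $x'\to x$ by compactness as $\beta_L'\to\beta_L$. Since $\partial_{\beta_L}\mathcal B$ is jointly continuous, $\mathcal S$ is then differentiable.

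Now assume differentiability. Call a neuron *stable* if $\mathbb E\|h^{\tau_N}-h^0\|\to0$, for every $\tau_N\to0$ and every sequence of widths with limits $\beta$. A *fresh* neuron is an additional wired neuron that is childless, unobserved and unpinned.

*A fresh neuron in layer $L$ is stable.* The entropy of $k$ outputs is concave in $k$, whether or not we condition on the pins in the hidden layers. The two entropies differ by $o(N)$. By differentiability, both increments at $k=N_L$ tend to $-\partial_{\beta_L}\mathcal S$. Their difference is the information that the pins give about a fresh output. Pinsker's inequality gives stability.

*If a fresh neuron in layer $l+1$ is stable, so is a neuron in the hidden layer $l$.* Average the posterior of the fresh neuron over all its parents except the first, $j$. The empirical law of the states in layer $l$ tends to the uniform law, so this average is $Kh_j+o(1)$. Hence $\mathbb E\|K(h_j^{\tau_N}-h_j^0)\|\to0$. Both densities are even unless $j$ is pinned, and $K$ is injective on even functions.

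*If a neuron in the hidden layer $l$ is stable, so is a fresh one.* Condition the neuron to be childless and unpinned. This event has probability tending to $e^{-d_l}>0$, and it makes the neuron fresh in a network with one neuron fewer.

By downward induction, all hidden neurons are stable.

Let $\theta_\delta$ be the original model with $\sigma_l=(1-\delta)\bot+\delta\nu$ in one hidden layer. For $\delta\le1/2$, the derivative of $F(\theta_\delta)$ lies between $N_l\langle\nu,p_l^0\rangle$ and $N_l\langle\nu,p_l^{2\delta}\rangle$. Stability and (A8) imply
$$\lim_N\beta_l\langle\nu,p_l^0\rangle=\lim_{\delta\downarrow0}\frac{g(\theta_\delta)-g(\theta_0)}\delta .$$
By Lemma 1(c), $p_l^0$ converges to a channel $p_l^*$ that does not depend on the sequence of widths. By (A2), $\langle\nu,p_l^*\rangle\ge\langle\nu,p_l\rangle$ for every maximizer.

At a good level, the joint posterior of several random neurons is close to the product of the $h_j^{\tau_N}$. By stability it is close to the product of the $h_j^0$. Averaging over the pins shows that the unpinned networks decouple with profile $p^*$.

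Lemma 4(a) now gives a solution $x^*$ of (2). Summing the increments in Lemma 4(b) gives $g=\mathcal B(x^*)$, so $x^*$ is a maximizer. Lemma 1(c) shows that no other maximizer has the stated property, since $p$ determines $m$. The formulas follow from Lemma 4(c) and the convergence of $p_l^0$. ∎

## Appendix B: Deep networks

Now $N_l=N$, and $C$ depends only on $c$ and $M$. Put $\chi(\pi)=\int\|h-1\|^2d\pi$.

Pins can only increase $q_2(l)$ and $\mathbb E\bar y^2$. For the upper bounds we may therefore pin at good levels and pass to a subsequence on which Lemma 4 applies. Let $x$ be the resulting solution of (2), and put $P_l=\chi(p_l)$. The limit points of $q_2(l)$ are at most $P_l$. We set $P_L=\chi(\top)$.

### 1. The center is liquid

Write $\mathcal S_L$ for $\mathcal S$ at depth $L$. The entropy of the outputs given $G$ and a configuration of layer $k$, averaged over $G$, depends only on the empirical law of that configuration. It changes by a bounded amount when one entry changes, by the argument for (A4). Therefore
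$$N^{-1}H(S^{(L)}|S^{(k)},G)\to-\mathcal S_{L-k}.$$
By the Markov property, $\mathcal S_L$ is nonincreasing in $L$. It is bounded, so it converges.

**Lemma 5.** *$P_l\to0$ as $\min(l,L-l)\to\infty$, uniformly in $L$.*

*Proof.* Fix $a\le l$ and a neuron $j$ in layer $l$. All informations below are conditional on $G$ and the positions of the pins. Let $E$ denote the pinned states and $S^-$ the states in layers up to $l-a$. Then
$$I(S_j;D_\tau)\le I(S_j;S^-)+I(S_j;S^{(L)},E|S^-).$$

Consider the first term. A gate copies its first input with positive probability, and likewise its second. So the operator $\varphi\mapsto\mathsf E_{s_0}[w\varphi(s_0)]$ has norm $\rho<1$ on functions of mean zero. Its tensor powers have the same bound. On the ancestor tree of depth $a$ this gives $\chi(T_0^a(\top))\le|\Omega|\rho^{2a}$, which bounds the limit of the first term.

For the second term, let $\mathbf f$ be the gates in layers $l-a+1,\dots,l$. They are independent given $S^-$, and
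$$I(\mathbf f;S^{(L)},E|S^-)\le N(\mathcal S_{L-l}-\mathcal S_{L-l+a})+o(N).$$
Discard those $j$ that depend on a gate in $\mathbf f$ with more than $\kappa$ descendants in layer $l$. The discarded fraction tends to zero as $\kappa\to\infty$, at a rate depending only on $a$ and $c$.

We use Shearer's inequality [19] in the following form. If sets of independent variables cover each variable at most $\kappa$ times, the sum of their informations with any random variable is at most $\kappa$ times that of the whole family. The remaining $j$ thus contribute at most $\kappa(\mathcal S_{L-l}-\mathcal S_{L-l+a})+o(1)$ on average.

Choose $a$ large, then $\kappa$, then $L-l$. Finally, Pinsker's inequality gives $P_l\le2|\Omega|\lim I(S_j;D_\tau)$. ∎

### 2. Linearization: upper bound in Theorem 3

**Lemma 6.** *For all channels,*
$$\begin{aligned}\chi(\pi*\pi')&\le\chi(\pi)+\chi(\pi')+C\chi(\pi)\chi(\pi'),\\ \chi(T_0(p))&\le\gamma\chi(p)(1+C\chi(p)),\\ \chi(T_1(b,p))&\le\lambda^2\chi(b)(1+C\chi(p)).\end{aligned}$$

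*Proof.* In each case the left side is the integral of $\|Y-z\|^2/z$ over independent incoming densities $1+u_k$. Here $Y$ is the unnormalized posterior, which is multi-affine in the $u_k$, and $z=\mathsf EY$.

We have $1/z=2-z+(1-z)^2/z$, $\|Y-z\|^2\le|\Omega|z^2$ and $z\le C$. So the integrand is at most the polynomial
$$\|Y-z\|^2(2-z)+C(z-1)^2 .$$
Terms of degree exactly one in some $u_k$ integrate to zero. Every other term that involves two variables $u_j,u_k$ is at most $C\|u_j\|^2\|u_k\|^2$.

If only one $u_k$ is nonzero, then $z=1$, and the polynomial equals $\|u_k\|^2$ in the first case. In the other cases it is at most $\|Ku_k\|^2\le\lambda^2\|u_k\|^2$. In the third case it vanishes whenever the variable belonging to $b$ vanishes. ∎

The first inequality says that $1+C\chi$ is submultiplicative under $*$. For $l<L$ this gives $1+C\chi(b_l)\le e^{cC\chi(m_l)}$.

Put $A_l=\chi(a_l)$ and $B_l=\chi(b_l)$, both of which are at most $P_l$. Lemma 6 yields
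$$P_l\le(A_l+B_l)(1+CP_l),\qquad B_l\le\gamma_lB_{l+1},\qquad A_{l+1}\le\gamma_l(A_l+B_l),$$
where $\gamma_l=\gamma\,(1+C(P_l+P_{l+1}))$.

Since $\gamma\le1/2$, Lemma 5 gives $\gamma_l\le2/3$, except within a bounded distance of the boundaries. Iterating first the bound on $B$ and then the bound on $A$ gives $P_l\le C(2/3)^{\min(l,L-l)}$.

Hence $\sum_lP_l\le C$, and any product of $k$ consecutive $\gamma_l$ is at most $C\gamma^k$. A second iteration gives $B_l\le C\gamma^{L-l}$ and
$$A_l\le C\gamma^l+C\sum_{k<l}\gamma^{l-k}\gamma^{L-k}.$$
Therefore
$$P_l\le C\gamma^{\min(l,L-l)}.\tag{B1}$$

### 3. Upper bound in Theorem 4(a)

Choose levels that are good for both $M$ and $M+1$ patterns. Revealing the test labels and the test bits of pinned neurons only adds information. So Lemma 4(c), and (B1) for $M+1$ patterns, give
$$\chi(\tilde p_l)\le C\eta_l^2,\qquad\eta_l=\gamma^{\min(l,L-l)/2}.$$

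Write an extended density as $h^0(s)+y\,h^1(s)$, so that $|h^1|\le h^0$. Define
$$\Theta(\pi)=\int\|h^1\|^2d\pi,\qquad\Xi(\pi)=\int\mathsf E\frac{(h^1)^2}{h^0}\,d\pi .$$
The quantity $\Xi$ is the mean square of the best estimate of $y$ from the observation and the true $s$. In particular, $\Xi(\tilde p_L)$ is the limit of $\mathbb E\bar y^2$ in the pinned network.

*The forward step.* The outgoing density $Y^0+yY^1$ of $\tilde T_0$ has
$$Y^1(s_0)=|\Omega|\,\mathbb E_f\,\mathsf E\Big[1_{f(s_1,\dots,s_c)=s_0}\sum_{A\neq\emptyset}\hat f(A)\prod_{k\in A}h_k^1(s_k)\prod_{k\notin A}h_k^0(s_k)\Big].$$
Split this according to the set of inputs $k$ whose deviation $(h_k^0-1,h_k^1)$ occurs. The parts are orthogonal, and each contains a factor $h_k^1$. By (1) for $M+1$ patterns, the part belonging to $\{k\}$ has norm at most $\lambda\|h_k^1\|$. Thus
$$\Theta(\tilde T_0(\pi))\le(\gamma+C\chi(\pi))\,\Theta(\pi).\tag{B2}$$

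Also $|Y^1|\le C\sum_kZ_k$, where $Z_k=\mathsf E_{s_1,\dots,s_c}[w\,|h_k^1|\prod_{j\ne k}h_j^0]$. Fix $j\ne k$. The gate may copy input $j$, so $Y^0\ge h_j^0/C$.

If $\min h_j^0\ge1/2$, then $Z_k^2/Y^0\le C\|h_k^1\|^2$. The opposite event has probability at most $C\chi(\pi)$ and is independent of $h_k$. On it we use the Cauchy–Schwarz bound $\mathsf E[Z_k^2/Y^0]\le\mathsf E[(h_k^1)^2/h_k^0]$. Hence
$$\Xi(\tilde T_0(\pi))\le C\,\Theta(\pi)+C\chi(\pi)\,\Xi(\pi).\tag{B3}$$

*Combining with $b_l$.* This leaves $\Xi$ unchanged, because $b_l$ sees only $s$.

Every channel satisfies $b\preceq(1-e)\bot+e\top$, with $e=1-\int\min h\,db\le C\sqrt{\chi(b)}$. Indeed, the part $(\min h)\,b(dh)$ of the law of the observation does not depend on the state. Revealing $s$ turns $\Theta$ into $|\Omega|\,\Xi$. Therefore
$$\Theta(\pi*b_l)\le\Theta(\pi)+C\eta_l\,\Xi(\pi).\tag{B4}$$

Write $\Theta_l$ and $\Xi_l$ for the values at $\tilde p_l$. The ratios $\eta_{l+1}/\eta_l$ are bounded above and below, so (B2)–(B4) give
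$$\Theta_{l+1}\le\gamma\Theta_l+C\eta_l(\Theta_l+\Xi_l),\qquad\Xi_{l+1}\le C\Theta_l+C\eta_l\Xi_l .$$
It follows that $W_l=\Theta_l+\sqrt{\eta_l}\,\Xi_l$ satisfies $W_{l+1}\le(\gamma+C\sqrt{\eta_l})W_l$. Since $\sum_l\sqrt{\eta_l}\le C$ and $\eta_L=1$, we obtain $\Xi_L\le C\gamma^L$.

### 4. Lower bounds, and the volume ratio

For a sign $\zeta$ and a function $X$ of the data, Cauchy–Schwarz gives
$$\mathbb E\big(\mathbb E[\zeta|D]^2\big)\ge\frac{(\mathbb E\zeta X)^2}{\mathbb EX^2}.$$
Put $\zeta_j=S_j^1S_j^2$. In the limiting tree, (1) shows that the correlation of $\zeta$ across each edge is $\lambda$.

Let $X$ be the sum of $\zeta$ over the $c^l$ input ancestors of $j$. Then $\mathbb E\zeta_jX\to(c\lambda)^l$ and $\mathbb EX^2\to c^l$, which gives the bound $\gamma^l$.

Next let $X$ be the sum over the output descendants of $j$, and put $k=L-l$. Then $\mathbb E\zeta_jX\to(c\lambda)^k$. Grouping pairs by their last common ancestor gives
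$$\mathbb EX^2\to\sum_{r=0}^kc^{k+r}\lambda^{2r}\le2c^k .$$
This gives the bound $\gamma^k/2$. Since $1-1/M\ge1/2$, Theorem 3 follows.

For an output neuron, apply the first computation with the test pattern in place of pattern 2. The training label is known, so $\liminf\mathbb E\bar y^2\ge\gamma^L$. This completes Theorem 4(a).

By Theorem 1, $\epsilon_V$ tends in probability to $1-\exp(\mathcal S_L(M+1)-\mathcal S_L(M))$. This converges as $L\to\infty$ by Appendix B1. The difference $\mathcal S_L(M)-\mathcal S_L(M+1)$ is the conditional entropy per neuron of the output vector for pattern $M+1$.

A fraction $1-2/e$ of layer $L-1$ is the first parent of at least two outputs. Choose one such pair $i,i'$ for each of these neurons. The product $S_i^1S_{i'}^1S_i^{M+1}S_{i'}^{M+1}$ has limiting mean $\lambda^2$. Given the other three factors, the last one therefore has entropy at most $\ln2-\lambda^4/2+o(1)$.

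The pairs are disjoint, and $(1-2/e)/2>1/8$. So the entropy per neuron is at most $\ln2-\lambda^4/8$, which proves Theorem 4(c). ∎

### 5. Many examples: proof of Theorem 4(b)

The first inequality is an Occam bound [20]. Given the graph, an output is one of at most $\mathcal N=2^{2^cc^L}$ functions. The probability that some function with error above $z$ fits all $M$ labels is at most $\mathcal Ne^{-Mz}$. Integrating gives $\epsilon\le(\ln\mathcal N+1)/M\le2^cc^L/M$.

For the second inequality put $k=\lceil\log_2M\rceil+1$. We may assume $L>k$, since otherwise the bound is trivial for large $C'$. Let $\omega>0$ be the probability that a gate is the majority of its first three inputs.

From a neuron $v=v_{k+1}$ in layer $k+1$, follow first parents down to $v_k,\dots,v_1$. Call $v$ *loose* if all of the following hold.

- Each of $v_1,\dots,v_k$ has exactly one child.
- Each of $v_2,\dots,v_{k+1}$ computes the majority of its first three inputs.
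- On every training pattern, at least one of these $k$ gates has equal second and third inputs.
- On the test pattern, none of them does.

The limiting probability of this event is
$$\xi=e^{-ck}\,\omega^k\,2^{-k}(1-2^{-k})^M\ge\tfrac12\big(\omega e^{-c}/2\big)^k\ge M^{-C''},$$
where $C''$ depends only on $c$.

If $v$ is loose, negating the weights of $v_1$ flips the test bit of $v$. It changes no other test bit in layer $k+1$, and no training state there. It also preserves the set of loose neurons, because $v_1,\dots,v_k$ are never second or third inputs. These negations preserve the prior and the data.

Tell the student the teacher's weights up to these negations. This can only increase $\mathbb E\bar y^2$. Two independent posterior samples then share all gates above layer $1$. Their test bits in layer $k+1$ agree at neurons that are not loose, and are independent at loose ones.

Among the ancestors of an output, these pairs of bits are asymptotically independent, with uniform marginals and correlation $1-\xi$. Each further layer maps a correlation $r$ to
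$$r'=\sum_A\mathbb E\hat f(A)^2\,r^{|A|}\le r-\frac\omega4\,r(1-r).$$
The inequality holds because gates are odd and the majority of three has Fourier weight $1/4$ in degree three. It implies
$$\frac{r'}{1-r'}\le\frac1{1+\omega/4}\cdot\frac r{1-r}.$$
Thus $\limsup\mathbb E\bar y^2\le\xi^{-1}(1+\omega/4)^{-(L-k-1)}$, which has the stated form. ∎
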